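# Nearly root-$m$ bootstrap approximation of bivariate tail dependence functions with a positive continuous spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Qi (2008) coupled the bootstrapped tail dependence process, based on $m$ extremes out of $n$ observations, with an independent copy of the original process. Their uniform error is $m^{-1/10}(\log n)^{3/5}$ plus a bias term. We add an explicit correction to the bootstrap process and reduce the error to $m^{-1/2}$, up to logarithms, plus the same bias term. The result holds on compact subsets of the open quadrant, provided that the spectral measure has a positive continuous density in the interior, the bias is negligible and $m/(\log n)^6\to\infty$. The coverage error of the resulting confidence bands obeys the same bound. For the uncorrected bootstrap we obtain the rate $m^{-1/4}(\log n)^{1/2}$ in probability, plus bias, with locally bounded second derivatives in place of the density condition. No coupling improves this last rate when the density condition holds, $m$ grows polynomially, the bias term is $O(m^{-1/4})$ and the index set contains a horizontal segment.

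*AMS subject classifications:* 62G32; 62G09; 60F17

*Keywords:* Bootstrap; Confidence band; Coupling; Spectral measure; Tail dependence function

## 1. Introduction

Let $\mathbf X_i=(X_i^{(1)},X_i^{(2)})$, $i\ge1$, be independent random vectors with distribution function $F$, whose margins $F_1,F_2$ are continuous. The joint behavior of their large values is described by the tail dependence function
$$l(x)=\lim_{t\downarrow0}t^{-1}\{1-F(F_1^-(1-tx_1),F_2^-(1-tx_2))\},\qquad x=(x_1,x_2)\in[0,\infty)^2,\tag{1.1}$$
where $F_j^-$ is the left-continuous inverse of $F_j$. The function $l$ is homogeneous of degree one. Its standard estimator is
$$\hat l_n(x)=\frac nm\Big\{1-F_n\Big(F_{n1}^-\big(1-\tfrac mnx_1\big),F_{n2}^-\big(1-\tfrac mnx_2\big)\Big)\Big\},\tag{1.2}$$
where $F_n,F_{n1},F_{n2}$ are the empirical distribution functions and the integers $m=m(n)$ satisfy $m\to\infty$ and $m/n\to0$.

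Weak convergence of $\sqrt m(\hat l_n-l)$ goes back to Huang [9]; see also Einmahl, Krajina and Segers [7]. The limit involves the partial derivatives of $l$, so confidence bands are usually obtained by resampling. Using the mapping approach of Chen and Lo [5], Peng and Qi [12] coupled the bootstrap process with an independent copy of $\sqrt m(\hat l_n-l)$ at the rate $m^{-1/10}(\log n)^{3/5}$, apart from bias. Bücher and Dette [3] proved the consistency of two multiplier bootstraps.

More recently, Bücher, Choi, Effertz and Volgushev [2] gave finite-sample linearizations of $\sqrt m(\hat l_n-l)$ with a remainder of order $m^{-1/4}$ up to logarithms. They used these to justify a multiplier bootstrap in growing dimension, with derivatives estimated by finite differences. For empirical processes without ranks, indexed by a VC-type class with covering exponent $u$, Cattaneo, Masini and Underwood [4] obtained bootstrap couplings at the rate $n^{-1/(4+2u)}$ up to logarithms. We know of no published bootstrap approximation of the tail dependence process with an exponent above $1/4$.

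In this paper we show that, for a positive continuous spectral density and sufficiently small bias, the ordinary bootstrap stops at the exponent $1/4$, whereas a corrected bootstrap reaches $1/2$. Two errors of order $m^{-1/4}$ have to be overcome.

The first arises because resampling moves the marginal thresholds by about $m^{-1/2}$. The bootstrap therefore differentiates the rough function $\hat l_n$ at that scale. The same mechanism limits the bootstrap of a sample quantile (Singh [13]). We remove this error by using homogeneity: a partial derivative of $l$ is the exponent measure of a wedge, and can be estimated without a bandwidth. This is the idea behind the empirical spectral measure [6]. Estimators of these derivatives were also studied by Peng and Qi [11].

The second is the linearization remainder. We avoid it by coupling the resampled *ranks* with the independent copy, so that the two remainders agree. This requires a Gaussian comparison between a smooth measure and a discrete one (Lemma 4.3).

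The main results are stated in Section 2 and applied to confidence bands in Section 3. Section 4 and the Appendix contain the proofs.

## 2. Main results

Let $\bar H_n$ be the right-hand side of (1.2) with $F,F_1,F_2$ in place of their empirical versions. We assume that, for some $a_n\ge0$,
$$\sup_{x\in[0,b]^2}|\bar H_n(x)-l(x)|=O(a_n)\quad\text{for every }b>0,\tag{2.1}$$
$$m/n\to0,\qquad m/(\log n)^6\to\infty,\qquad\sqrt m\,a_n\to0.\tag{2.2}$$
The assumptions of [12, Theorem 2.1] imply these conditions with $a_n=|A(m/n)|$, where $A$ is the second-order function of that paper. This follows from homogeneity and from the regular variation of $t|A(t)|$ with a positive index.

Write $l_j$ and $l_{jk}$ for partial derivatives. For the fastest rate we also assume that
$$l\text{ is twice continuously differentiable on }(0,\infty)^2\text{, and }l_{12}<0\text{ there}.\tag{2.3}$$
Equivalently, the spectral measure has a positive continuous density in the interior; atoms at the endpoints are allowed. The logistic, Hüsler–Reiss and heavy-tailed elliptical models satisfy (2.3) for non-degenerate parameter values. No smoothness of $F$ is required.

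By a *construction* we mean a probability space carrying the data $\{\mathbf X_i\}$, an independent copy $\{\mathbf X_i'\}$ and, for each $n$, a bootstrap sample. Given the data, the bootstrap sample consists of $n$ independent draws from $F_n$; it may depend on the copy. Let $\hat l_n'$ and $\hat l_n^*$ be (1.2) computed from the copy and from the bootstrap sample, and put
$$T_n=\sqrt m(\hat l_n-l),\qquad T_n'=\sqrt m(\hat l_n'-l),\qquad T_n^*=\sqrt m(\hat l_n^*-\hat l_n).$$

We now define the correction. Let $R_i^{(j)}$ be the rank of $X_i^{(j)}$ among $X_1^{(j)},\dots,X_n^{(j)}$, the largest value having rank one. Let $N_i$ be the number of times that $\mathbf X_i$ is resampled. On the rank scale the bootstrap thresholds are
$$Q_j^*(s)=\frac1m\max\Big\{k\ge0:\sum_{i=1}^nN_iI(R_i^{(j)}\le k)\le ms\Big\},\qquad Q^*(x)=(Q_1^*(x_1),Q_2^*(x_2)),$$
where $k$ runs over the integers. Estimate $l_1$ by
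$$\tilde l_1(x)=\frac1m\sum_{i=1}^nI\big(R_i^{(1)}\le m,\ x_1R_i^{(2)}>x_2R_i^{(1)}\big),$$
and define $\tilde l_2$ by exchanging the coordinates. The corrected bootstrap process is
$$T_n^c(x)=\sqrt m\Big\{\hat l_n^*(x)-\hat l_n(Q^*(x))+\sum_{j=1}^2\tilde l_j(x)\big(Q_j^*(x_j)-x_j\big)\Big\}.\tag{2.4}$$
It uses the ordinary bootstrap sample and has no tuning parameter other than $m$.

Throughout, $B$ is a non-empty compact subset of $(0,\infty)^2$, $\|\cdot\|_B$ is the supremum norm on $B$, and
$$r_n=\sqrt m\,a_n+\frac{(\log m)^5(\log n)^{3/2}}{\sqrt m}.$$

**Theorem 2.1.** *Under (2.1)–(2.3) there is a construction such that, almost surely,*
$$\|T_n^c-T_n'\|_B=O(r_n).$$

The next theorem concerns the uncorrected process studied in [12]. It does not need (2.3).

**Theorem 2.2.** *Assume (2.1) and (2.2), and let $l$ have bounded second derivatives on a neighborhood of $B$. Then there is a construction such that*
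$$\|T_n^*-T_n'\|_B=O\Big(\sqrt m\,a_n+\frac{(\log n)^{3/4}}{m^{1/4}}\Big)\quad\text{a.s.}$$
*and*
$$\|T_n^*-T_n'\|_B=O_P\Big(\sqrt m\,a_n+\frac{(\log n)^{1/2}}{m^{1/4}}\Big).$$

The lower bounds hold for all constructions.

**Theorem 2.3.** *Assume (2.1)–(2.3), and let $B$ contain a horizontal segment of positive length.*

(i) *There is $c>0$ such that, in every construction, $P(\|T_n^c-T_n'\|_B\ge cm^{-1/2})\to1$.*

(ii) *Suppose also that $\log n=O(\log m)$ and $\sqrt m\,a_n=O(m^{-1/4})$. For each $\varepsilon>0$ there is $c>0$ such that, in every construction,*
$$\liminf_{n\to\infty}P\Big(\|T_n^*-T_n'\|_B\ge c\,\frac{(\log n)^{1/2}}{m^{1/4}}\Big)\ge1-\varepsilon.$$

**Remark.** Under the conditions of part (ii), the best coupling error of the ordinary bootstrap has exact order $m^{-1/4}(\log n)^{1/2}$ in probability. Some modification such as (2.4) is therefore necessary for Theorem 2.1. Part (i) shows that the exponent $1/2$ is exact for $T_n^c$. We do not claim that the logarithmic factor in $r_n$ is sharp.

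## 3. Confidence bands

Let $P^\omega$ denote conditional probability given the data, and let $z_\vartheta^c$ be the $\vartheta$-quantile of $\|T_n^c\|_B$ under $P^\omega$. A band with nominal level $\vartheta\in(0,1)$ is
$$I_\vartheta(x)=\big[\hat l_n(x)-m^{-1/2}z_\vartheta^c,\ \hat l_n(x)+m^{-1/2}z_\vartheta^c\big],\qquad x\in B.$$
For example, $B$ may be an arc of the unit circle, as in [12]. In that paper, a rate for the bootstrap distribution function was made to depend on an unknown rate of convergence to the Gaussian limit. The following result needs no such input.

**Corollary 3.1.** *Under (2.1)–(2.3),*
$$\sup_t\big|P^\omega(\|T_n^c\|_B\le t)-P(\|T_n\|_B\le t)\big|=O(r_n)\quad\text{a.s.},$$
$$\sup_{0<\vartheta<1}\big|P\big(l(x)\in I_\vartheta(x)\text{ for all }x\in B\big)-\vartheta\big|=O(r_n).$$
*Under the same conditions, both statements hold for $T_n^*$ with $\sqrt m\,a_n+m^{-1/4}(\log n)^{3/4}$ in place of $r_n$.*

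## 4. Proofs

We first set up notation and some elementary estimates. The three main approximations, (4.5)–(4.7), are stated here and proved in the Appendix.

Put
$$\lambda=\log n,\qquad L=\lceil\log_2m\rceil,\qquad\delta=(\lambda/m)^{1/2},\qquad\eta=\delta^2+a_n.$$
From now on, $U\lesssim V$ and $U=O(V)$ mean the following: for every $k$ there is $C$ such that, for large $n$, the bound $|U|\le CV$ holds outside an event of probability $n^{-k}$, simultaneously for all arguments considered. By the Borel–Cantelli lemma, such bounds hold almost surely. The arithmetic–geometric mean inequality gives
$$L^{5/2}(\lambda\eta)^{1/2}+m^{-1/2}L^3\lambda^{3/2}\lesssim r_n.$$

Fix $b$ with $B\subset[4/b,b-3]^2$. Let $J=(1/b,b]$ and $K=\{0\}\cup[2/b,b-1]$. Define
$$D_x=\{z\in(0,\infty]^2:z_1\le x_1\text{ or }z_2\le x_2\},\qquad N=D_{(b,b)}.$$
For a set function $w$ write $w(x)=w(D_x)$, $w^{(1)}(s)=w(s,0)$ and $w^{(2)}(s)=w(0,s)$.

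Let $Z_i^{(j)}=(n/m)\{1-F_j(X_i^{(j)})\}$ and $\mu=(n/m)P(Z_1\in\cdot)$, so that $\mu(x)=\bar H_n(x)$. Let $\mu_n$ put mass $1/m$ at each $Z_i$, and let $\nu_n$ put mass $1/m$ at each $(R_i^{(1)}/m,R_i^{(2)}/m)$. Thus $\nu_n(x)=\hat l_n(x)$. The measures $\mu_n^*$ and $\nu_n^*$ have masses $N_i/m$ at the same points, and primes refer to the copy. Set
$$\alpha=\sqrt m(\mu_n-\mu),\quad\alpha'=\sqrt m(\mu_n'-\mu),\quad\alpha^*=\sqrt m(\mu_n^*-\mu_n),\quad\gamma=\sqrt m(\nu_n^*-\nu_n).$$

Suppose that $\sigma$ has total mass $n/m$, and that $\hat\sigma$ puts mass $1/m$ at each of $n$ independent points with law $(m/n)\sigma$. The Vapnik–Chervonenkis inequality for relative deviations [1, Theorem 5.1] gives, uniformly in $\sigma$,
$$|\hat\sigma(D)-\sigma(D)|\lesssim\delta\,\sigma(D)^{1/2}+\delta^2\tag{4.1}$$
for all intersections $D$ of at most four half-planes. Consequently,
$$|w(x)-w(x')|\lesssim(\lambda|x-x'|)^{1/2}+\lambda m^{-1/2},\qquad w\in\{\alpha,\alpha',\alpha^*,\gamma\}.\tag{4.2}$$

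Let $q_j(s)$ be the $\lfloor ms\rfloor$th smallest of the $Z_i^{(j)}$, with $q_j(s)=0$ if $ms<1$. Put $q(x)=(q_1(x_1),q_2(x_2))$ and $q^*=q\circ Q^*$. Then
$$\hat l_n=\mu_n\circ q,\qquad\hat l_n'=\mu_n'\circ q',\qquad\hat l_n^*=\mu_n^*\circ q^*=\nu_n^*\circ Q^*.$$
By (4.1), $\max_iN_i\lesssim\lambda$. Hence each of the pairs $(w,p)=(\alpha,q)$, $(\alpha',q')$, $(\alpha+\alpha^*,q^*)$ and $(\gamma,Q^*)$ satisfies, for bounded $s$,
$$|p_j(s)+m^{-1/2}w^{(j)}(p_j(s))-s|\lesssim\delta^2,\qquad|p_j(s)-s|\lesssim\delta.\tag{4.3}$$
The second bound follows from the first and (4.2).

On bounded intervals we also have $\sup_s|p_j(s)-s|=O_P(m^{-1/2})$. Indeed, $\sup_s|\alpha^{(j)}(s)|=O_P(1)$ by Doob's inequality for the martingale $\alpha^{(j)}(s)/(1-ms/n)$. The process $\gamma^{(j)}$ has the same law as $\alpha^{(j)}$ on $m^{-1}\mathbb Z$, and $\alpha^{*(j)}=\gamma^{(j)}\circ\mu_n^{(j)}$.

Define
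$$\mathcal L(w,p)(x)=w(p(x))-\sum_{j=1}^2l_j(x)\,w^{(j)}(p_j(x_j)).$$
If $l$ has bounded second derivatives near $B$, then (2.1), (4.3) and Taylor's formula give, on $B$,
$$T_n=\mathcal L(\alpha,q)+O(r_n),\quad T_n'=\mathcal L(\alpha',q')+O(r_n),\quad T_n+T_n^*=\mathcal L(\alpha+\alpha^*,q^*)+O(r_n).\tag{4.4}$$
Under (2.3), these expansions hold on $[3/b,b-2]^2$.

Let $\Lambda$ be the exponent measure, defined by $\Lambda(D_x)=l(x)$. Under (2.3), $\Lambda(du\times(y,\infty])=l_1(u,y)\,du$. Also $0<l_j<1$ on $(0,\infty)^2$, because $0\le l_j\le1$ and $l_{12}<0$. Let $\Lambda_n$ agree with $\Lambda$ on $N$ and put the remaining mass $n/m-\Lambda(N)$ at $(\infty,\infty)$.

A white noise for a measure $\sigma$ is a centered Gaussian process with covariance $\int fg\,d\sigma$. Let $W$ be a white noise for $\Lambda_n$, and set
$$G(D)=W(D)-\frac mn\Lambda_n(D)\,W((0,\infty]^2).$$
We take $x\mapsto G(x)$ to be continuous.

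In the Appendix we show that, under (2.1) and (2.2), there is a construction with
$$\|\alpha^*-\alpha'\|_{[0,b]^2}\lesssim r_n.\tag{4.5}$$
If (2.3) also holds, there is another construction, carrying $W$, with
$$\|\alpha'-G\|_{K^2}+\|\gamma-G\|_{K^2}\lesssim r_n,\tag{4.6}$$
and moreover
$$\|\tilde l_j-l_j\|_B\lesssim L\eta^{1/2},\qquad j=1,2.\tag{4.7}$$

**Proof of Theorem 2.1.** Use the construction in (4.6). We have $\sqrt m\{\hat l_n^*-\hat l_n\circ Q^*\}=\gamma\circ Q^*$. Therefore (4.3) and (4.7) give
$$T_n^c=\mathcal L(\gamma,Q^*)+O\big(\lambda m^{-1/2}+L(\lambda\eta)^{1/2}\big)=\mathcal L(\gamma,Q^*)+O(r_n).$$

Now let $(w,p)$ be any pair such that $\|w-\alpha'\|_{K^2}\lesssim r_n$, $p(B)\subset K^2$, and the first bound in (4.3) holds at the coordinates of points of $B$. We claim that
$$\|\mathcal L(w,p)-T_n'\|_B\lesssim r_n.\tag{4.8}$$
For $x\in B$ put $d=\max_j|p_j(x_j)-q_j'(x_j)|$. Subtracting the relations (4.3) for the two pairs and applying (4.2) to $\alpha'$, we find
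$$d\lesssim\delta^2+m^{-1/2}r_n+\delta d^{1/2}.$$
Since $\delta^2\lesssim m^{-1/2}r_n$, it follows that $d\lesssim m^{-1/2}r_n$. A second application of (4.2) yields
$$|\mathcal L(w,p)(x)-\mathcal L(\alpha',q')(x)|\lesssim r_n+(\lambda m^{-1/2}r_n)^{1/2}\lesssim r_n.$$
Together with (4.4), this proves (4.8). The choice $(w,p)=(\gamma,Q^*)$ gives the theorem. □

**Proof of Theorem 2.2.** Use the construction in (4.5). For each pair in (4.4), the bound (4.2) gives
$$\|\mathcal L(w,p)-\mathcal L(w,\mathrm{id})\|_B\lesssim(\lambda\|p-\mathrm{id}\|_B)^{1/2}+\lambda m^{-1/2}.$$
The right-hand side is $O(m^{-1/4}\lambda^{3/4})$, and it is also $O_P(m^{-1/4}\lambda^{1/2})$. Up to these errors and $O(r_n)$, the difference $T_n^*-T_n'$ equals $\mathcal L(\alpha^*-\alpha',\mathrm{id})$, which is $O(r_n)$. Finally, (2.2) implies $m^{-1/2}L^5\lambda^{3/2}=o(m^{-1/4}\lambda^{1/2})$. □

**Proof of Theorem 2.3.** Let $[s_0,s_1]\times\{y\}\subset B$ with $s_0<s_1$.

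(i) Consider the first-coordinate ranks $k$ with $k/m$ in the middle third of $[s_0,s_1]$. The indicators that these ranks are resampled are negatively correlated, with means tending to $1-e^{-1}>1/2$. By Chebyshev's inequality, with probability tending to one, at least $cm$ pairs of consecutive ranks are resampled. Each such pair produces a jump of $Q_1^*$ of size exactly $1/m$ inside $(s_0,s_1)$.

The functions $\tilde l_j(\cdot,y)$ are monotone with values in $[0,1]$. So at one of these jump points, say $s$, both of them jump by $O(1/m)$. By (2.4), (4.3) and (4.7), the jump of $\sqrt m\,T_n^c(\cdot,y)$ at $s$ is an integer plus $l_1(s,y)+o(1)$. All jumps of $\sqrt m\,T_n'(\cdot,y)$ are integers. Since $l_1$ is bounded away from $0$ and $1$ on the segment, (i) follows.

(ii) Here $r_n=O(m^{-1/4})$. We find an unusually large increment of $T_n$ and show that it usually persists in $T_n^*$.

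*Step 1: two representations.* By (2.4), (4.3) and (4.7),
$$T_n^*=T_n^c+T_n\circ Q^*-T_n+O(r_n)\quad\text{on }B.\tag{4.9}$$
Apply (4.6) to the data in place of the copy. We may thus enlarge the given space by a white noise $W$ with $\|\alpha-G\|_{K^2}\lesssim r_n$, chosen conditionally independent of everything else given the data. Let $\mathcal A$ be the $\sigma$-field generated by the data and $W$. The copy is independent of $\mathcal A$, and the bootstrap sample has its usual law given $\mathcal A$.

For $t\in[s_0,s_1]$ put
$$Y_t(u)=W((0,u]\times(y,\infty])-l_1(t,y)\,W((0,u]\times(0,\infty]).$$
On $J$, this Gaussian process has independent increments, with variance per unit length in $[c,1]$. If $s,s'=t+O(\delta)$ and $z=y+O(\delta)$, then
$$T_n(s',z)-T_n(s,z)=Y_t(q_1(s'))-Y_t(q_1(s))+O(r_n).\tag{4.10}$$

To verify this, start from (4.4) and replace the coefficients by $l_j(t,y)$, at a cost $O(\delta\lambda^{1/2})$. The terms with $\alpha^{(2)}$ then cancel. Replacing $q_2(z)$ by $y$ changes the difference by the $\alpha$-measure of a rectangle with sides $O(\delta)$. This rectangle has $\mu$-mass $O(\eta)$, so the change is $O((\lambda\eta)^{1/2})$ by (4.1). Finally, replace $\alpha$ by $G$, and $G$ by $W$. The last replacement concerns strips of width $O(\delta)$ and costs $O(\delta\lambda^{1/2})$.

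*Step 2: typical increments.* Write $\nabla f=f(s',y)-f(s,y)$. By (4.10) and $\sup_s|q_1(s)-s|=O_P(m^{-1/2})$, we have $\nabla T_n=O_P(m^{-1/4})$, uniformly over deterministic choices of $s,s'\in[s_0,s_1]$ with $|s-s'|\le2m^{-1/2}$. Hence, for $\mathcal A$-measurable choices of this kind,
$$\nabla T_n'=O_P(m^{-1/4}),\qquad\nabla T_n^c=O_P(m^{-1/4}).\tag{4.11}$$
The first statement holds by independence. The second involves only the conditional law of $T_n^c$ given the data, so it follows from the first and Theorem 2.1.

*Step 3: an isolated large increment.* Fix $\epsilon\in(0,1)$, and let $h=\epsilon m^{-1/2}$ and $H=m^{-1/2}L^{1/4}$. Place at least $c/H$ disjoint intervals $[t_k-H,t_k+H]$ in the middle third of $[s_0,s_1]$. The variables $Y_{t_k}(t_k+h)-Y_{t_k}(t_k)$ are independent centered normals with variances at least $ch$. For a small constant $c_1>0$, each exceeds $c_1(hL)^{1/2}$ with probability at least $m^{-1/4}$. Thus one of them does so with probability tending to one. Let $t$ be the first corresponding $t_k$.

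This choice is independent of the increments of each $Y_{t_k}$ over $[t_k-H,t_k]$ and $[t_k+h,t_k+H]$. So the oscillation of $Y_t$ on each of the two side intervals $[t-H,t]$ and $[t+h,t+H]$ is $O_P(H^{1/2})=o_P((hL)^{1/2})$.

Take $s=\mu_n^{(1)}(t)$ and $s'=\mu_n^{(1)}(t+h)+1/m$. Then $q_1(s)\le t$ and $q_1(s')>t+h$. With probability tending to one, these two points lie in the side intervals, and $s'-s\le2h$ by (4.1). By (4.10),
$$\nabla T_n\ge(c_1-o_P(1))(hL)^{1/2}.\tag{4.12}$$

*Step 4: the shifted increment is small.* Consider the disjoint events $\{Q_1^*(s)\ge s'\}$ and $\{Q_1^*(s')\le s\}$. They equal $\{\nu_n^{*(1)}(s')\le s\}$ and $\{\nu_n^{*(1)}(s+1/m)>s'\}$, respectively. Given $\mathcal A$, the variable $m\nu_n^{*(1)}(k/m)$ is binomial with parameters $n$ and $k/n$. By the normal approximation, each event has probability at least $1/2-C\epsilon-o(1)$.

On their union, apart from an event of vanishing probability, $q_1^*(s)$ and $q_1^*(s')$ lie in the same side interval. There (4.10), with $z=Q_2^*(y)$, gives $\nabla(T_n\circ Q^*)=o_P((hL)^{1/2})$. Combining this with (4.9), (4.11) and (4.12), we obtain
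$$2\|T_n^*-T_n'\|_B\ge|\nabla(T_n^*-T_n')|\ge\tfrac12c_1(hL)^{1/2}$$
with probability at least $1-2C\epsilon-o(1)$. Since $L$ and $\log n$ have the same order, (ii) follows. □

**Proof of Corollary 3.1.** We first show that
$$\sup_tP(t\le\|T_n\|_B\le t+\epsilon)\le C(\epsilon+r_n),\qquad\epsilon\ge0.\tag{4.13}$$
Work in the construction of (4.6). Let $p_j(s)$ be the smallest solution in $[2/b,b-1]$ of $p+m^{-1/2}G^{(j)}(p)=s$, and let $p_j(s)=s$ if there is none. Since $G^{(j)}\lesssim\lambda^{1/2}$ on $K$, (4.8) applies to $V=\mathcal L(G,p)$. Thus $\|V-T_n'\|_B\lesssim r_n$.

Put $I_0=(0,1/b]$, $I_1=(b,\infty]$ and
$$\psi=\sum_{i,k\in\{0,1\}}\frac{(-1)^{i+k}}{\Lambda_n(I_i\times I_k)}\,\mathbf 1_{I_i\times I_k},\qquad\xi=W(\psi).$$
By (2.3), $\varsigma^2=\operatorname{Var}\xi$ is bounded. The $\Lambda_n$-integral of $\psi$ vanishes over the whole space, and over $D_{(s,0)}$ and $D_{(0,s)}$ for $s\in J$. Over $D_x$ with $x\in J^2$ it equals $-1$.

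Hence $\xi$ is independent of the family formed by the $G^{(j)}(s)$, $s\in J$, and the $G(x)+\xi/\varsigma^2$, $x\in J^2$. It follows that
$$\|V\|_B=\max(M_+-\xi/\varsigma^2,\ M_-+\xi/\varsigma^2),$$
with $(M_+,M_-)$ independent of $\xi$. The density of $\xi/\varsigma^2$ is bounded, and (4.13) follows.

By the proof of Theorem 2.1 and Markov's inequality, $P^\omega(\|T_n^c-T_n'\|_B>Cr_n)\le n^{-2}$ outside an event of probability $n^{-2}$. Let $\Phi_n$ be the distribution function of $\|T_n\|_B$. Outside that event, (4.13) shows that the conditional distribution function of $\|T_n^c\|_B$ is uniformly within $C'r_n$ of $\Phi_n$. This gives the first statement.

Outside the same event, $z_\vartheta^c$ lies between the deterministic numbers $\Phi_n^-(\vartheta-C'r_n)$ and $\Phi_n^-(\vartheta+C'r_n)$, where a bound is omitted if its argument is not in $(0,1)$. The jumps of $\Phi_n$ are $O(r_n)$ by (4.13), and the coverage statement follows. The argument for $T_n^*$ is identical. □

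## Appendix

The couplings below are made for fixed $n$, conditionally on the data. They depend on the data only through a statistic with finitely many values, and we join them along common marginals. For exceptional data, for which the hypotheses of a lemma fail, any coupling may be used.

The copy has the same law for every value of the data. We may therefore fix the two independent sequences first, and then draw the resampling indices for each $n$ from their conditional law. This gives a construction in the sense of Section 2.

The first lemma combines matrix concentration with a logarithmic perturbation bound in the spirit of Kato [10]. Matrix norms are operator norms.

**Lemma 4.1.** *Let $M_1,\dots,M_n$ be independent positive semidefinite random matrices of order $d\le Cn^2$, with $\|M_i\|\le\beta^2$. Put $S=\sum_iM_i$ and $\bar S=ES$. Then, uniformly over their laws,*
$$\|S^{1/2}-\bar S^{1/2}\|\lesssim\beta\lambda^{1/2}\log(e+\|\bar S\|/\beta^2).$$

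**Proof.** We may assume that $\beta=1$. The function
$$\rho(t)=\|(\bar S+t)^{-1/2}(S-\bar S)(\bar S+t)^{-1/2}\|$$
is non-increasing. The matrix Bernstein inequality [14] states that independent centered symmetric matrices $Y_i$ with $\|Y_i\|\le R$ and $\|\sum_i EY_i^2\|\le v$ satisfy
$$P\Big(\Big\|\sum_iY_i\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{2v+2Rs/3}\Big).$$
It applies to $\rho(t)$ with $R=v=1/t$. Thus $P(\rho(t)\ge s)\le2de^{-3ts^2/8}$ for $0<s\le1$.

Let $t_0$ be a large multiple of $\lambda$, and let $t_1$ be the first of $t_0,2t_0,4t_0,\dots$ that is at least $\|\bar S\|$. Apply the inequality with $s=(t_0/t)^{1/2}/2$ at the $O(\lambda)$ points $t_0,2t_0,\dots,t_1$. Outside an event whose probability is an arbitrarily small power of $n$, we get $\rho\le1/2$ on $[t_0,\infty)$ and
$$\rho(t)\le(t_0/t)^{1/2}\quad(t_0\le t\le t_1),\qquad\rho(t)\le\frac{2t_1\rho(t_1)}t\le\frac{(t_0t_1)^{1/2}}t\quad(t>t_1).$$

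Now use
$$S^{1/2}-\bar S^{1/2}=\frac1\pi\int_0^\infty t^{1/2}\{(\bar S+t)^{-1}-(S+t)^{-1}\}\,dt.$$
The matrix in braces has norm at most $1/t$ for all $t$, and at most $2\rho(t)/t$ for $t\ge t_0$. Integration gives the bound $Ct_0^{1/2}\{1+\log(t_1/t_0)\}$. □

Let $\mathcal G=\{kb2^{-L}:0\le k\le2^L\}^2$. We need an auxiliary Gaussian approximation on this grid. Its proof applies Lemma 4.1 within the martingale embedding method of Eldan, Mikulincer and Zhai [8].

**Lemma 4.2.** *Let $\sigma$ and $\hat\sigma$ be as in (4.1), with $\sigma$ carried by $(0,\infty)^2$ and $\sigma(N)\le3b$. The sample can be coupled with a centered Gaussian vector $G_\sigma$, having covariance $\sigma(D_x\cap D_y)-(m/n)\sigma(x)\sigma(y)$, so that, uniformly in $\sigma$,*
$$\|\sqrt m(\hat\sigma-\sigma)-G_\sigma\|_{\mathcal G}\lesssim m^{-1/2}L^3\lambda^{3/2}.$$

**Proof.** Let $\mathcal I$ consist of $(0,\infty)$ and the dyadic subintervals of $(0,b]$ of generations $0,\dots,L$. Let $v(z)$ be the vector of indicators of the sets $I\times I'$ with $I,I'\in\mathcal I$, not both equal to $(0,\infty)$. Its dimension is $O(m^2)$, it vanishes outside $N$, and $|v|\le L+2$. By binary expansion, for $x\in\mathcal G$ we have $\mathbf 1_{D_x}=u_x^{\mathrm T}v$ with $|u_x|\le L+1$.

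Let $Z$ have law $(m/n)\sigma$. The value of $v(Z)$ is determined by at most $k=2L+3$ successive binary questions. The first asks whether $Z\in N$, and we stop if the answer is no. If an answer $\chi\in\{0,1\}$ has conditional mean $p$, it changes the conditional expectation of $v(Z)$ by $(\chi-p)f$. Here $f$ depends on the earlier answers, and $|f|\le\beta:=2(L+2)$.

Generate each answer by running a Brownian motion from $p$ until it hits $0$ or $1$. Concatenating the stages gives
$$v(Z)-Ev(Z)=\int_0^\infty f(t)\,d\mathsf B(t),\qquad|f(t)|\le\beta I(t<\tau),$$
for a scalar Brownian motion $\mathsf B$ and a stopping time $\tau$. The duration of a stage has conditional mean $p(1-p)$, and its exponential has conditional mean at most $1/\cos(2^{-1/2})<e$. Therefore
$$E\tau\le CLm/n,\qquad P(\tau>t)\le e^{k-t}.$$

Take $n$ independent copies $(f_i,\mathsf B_i)$, and put $S(t)=\sum_if_i(t)f_i(t)^{\mathrm T}$ and $\bar S(t)=ES(t)$. Let $\Pi$ be the projection onto the range of $S$, and let $\mathsf B_0$ be an independent vector Brownian motion. By Lévy's theorem,
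$$d\mathsf V=(S^{1/2})^+\sum_if_i\,d\mathsf B_i+(\mathrm{Id}-\Pi)\,d\mathsf B_0$$
defines a standard Brownian motion, where $+$ denotes the pseudoinverse. The centered sum of the $n$ vectors equals $\int S^{1/2}d\mathsf V$. The vector $\int\bar S^{1/2}d\mathsf V$ is Gaussian with the same covariance. Define $G_\sigma(x)=m^{-1/2}u_x^{\mathrm T}\int\bar S^{1/2}d\mathsf V$.

Put $\phi(t)=\|S(t)^{1/2}-\bar S(t)^{1/2}\|^2$. Then
$$\phi(t)\le4n\beta^2,\qquad E\phi(t)\le4n\beta^2P(\tau>t),\qquad\|\bar S(t)\|\le n\beta^2P(\tau>t).$$
Let $t_*$ be a large multiple of $\lambda$, and apply Lemma 4.1 at each $t\le t_*$. By Fubini's theorem, the exceptional times and the times $t>t_*$ contribute to $\int\phi$ an amount whose expectation is an arbitrarily small power of $n$. Markov's inequality and the concavity of $u\mapsto\log^2(e+u)$ give
$$\int_0^\infty\phi(t)\,dt\lesssim1+\beta^2\lambda t_*\log^2(e+nE\tau/t_*)\lesssim L^4\lambda^2.$$
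So each martingale $u_x^{\mathrm T}\int(S^{1/2}-\bar S^{1/2})\,d\mathsf V$ has quadratic variation $O(L^6\lambda^2)$. The exponential inequality for continuous martingales and a union bound over $\mathcal G$ finish the proof. □

The rank vectors are not an independent sample from $\mu$, so we compare $\nu_n$ with $\Lambda$ by a deterministic argument. It uses a bivariate dyadic decomposition, as in Tusnády [15], but only one of the two measures needs to have a density. We write $|Q|$ for area.

**Lemma 4.3.** *Let $\kappa$ and $\sigma$ be measures on $(0,1]^2$, and let $2^{-L}\le\eta\le1$. Suppose that $\kappa$ has a density with values in $[c,C]$, where $c>0$, and that*
$$|\sigma(Q)-\kappa(Q)|\le C\{(\eta|Q|)^{1/2}+\eta\}\tag{4.14}$$
*for all half-open rectangles $Q$. Then there are jointly Gaussian white noises $W_\sigma$ and $W_\kappa$ such that*
$$\operatorname{Var}\{W_\sigma(Q)-W_\kappa(Q)\}\le C'L^5\eta\qquad\text{for all }Q=(0,s]\times(0,t],$$
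*where $C'$ depends only on $c$ and $C$.*

**Proof.** Put $\Delta=\sigma-\kappa$. By (4.14), $\Delta(Q)^2\le C^2\eta|Q|+2C\eta|\Delta(Q)|$. If $R$ is a rectangle with $|R|\ge\eta$, then $\sigma(R)+\kappa(R)\lesssim|R|$. Hence every partition of $R$ into rectangles satisfies
$$\sum_Q\Delta(Q)^2\lesssim\eta|R|.\tag{4.15}$$

Consider the orthonormal tensor Haar basis of the step functions on the grid of mesh $2^{-L}$. A basis function $h$ is supported on a rectangle $R_h$, where $|h|=|R_h|^{-1/2}$. The basis splits into $(L+1)^2$ types, according to the levels of the two factors. The supports of the functions of one type tile the square, and $O(L)$ types share any given area.

Order the functions with $|R_h|\ge\eta$ by non-increasing area. Let $\Gamma_0$ and $\Gamma_1$ be their Gram matrices under $\kappa$ and $\sigma$. Then $\Gamma_0\ge c\,\mathrm{Id}$. Write $\Gamma_1-\Gamma_0=U+U^{\mathrm T}$ with $U$ lower triangular.

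A product $hg$ is constant on each quarter of $R_h\cap R_g$. As $g$ runs through one type, these quarters partition $R_h$. By (4.15), the sum of $(\int hg\,d\Delta)^2$ over that type is $O(\eta/|R_g|)$. Summing over the types with $|R_g|\ge|R_h|$ gives
$$\sum_gU_{hg}^2\lesssim L\eta/|R_h|.\tag{4.16}$$

Let $\Gamma_t=(1-t)\Gamma_0+t\Gamma_1$, so that $\Gamma_t\ge c(1-t)\,\mathrm{Id}$. Starting from $\xi_0\sim N(0,\Gamma_0)$, solve the linear equation
$$\dot\xi_t=U\Gamma_t^{-1}\xi_t,\qquad0\le t<1.$$
Both $\operatorname{Cov}\xi_t$ and $\Gamma_t$ solve $\dot\Sigma=U\Gamma_t^{-1}\Sigma+\Sigma\Gamma_t^{-1}U^{\mathrm T}$ with the same initial value, so they coincide. Consequently,
$$\operatorname{Var}\dot\xi_t(h)=(U\Gamma_t^{-1}U^{\mathrm T})_{hh}\le\frac{\sum_gU_{hg}^2}{c(1-t)}.$$
The square root of this bound is integrable. Thus $\xi_t$ converges in mean square to a vector $\xi_1\sim N(0,\Gamma_1)$.

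Extend $\xi_0$ and $\xi_1$, conditionally independently, to white noises $W_\kappa$ and $W_\sigma$. By (4.16),
$$\operatorname{Var}\{W_\sigma(h)-W_\kappa(h)\}\lesssim L\eta/|R_h|.$$
This bound also holds when $|R_h|<\eta$, since then $\sigma(R_h)+\kappa(R_h)\lesssim\eta$.

If $(s,t)$ is a grid point, the indicator of $(0,s]\times(0,t]$ has at most one non-zero Haar coefficient of each type, of size at most $|R_h|^{1/2}$. The required standard deviation is therefore $O(L^2(L\eta)^{1/2})$. Rounding a general $(s,t)$ to the grid changes the rectangle by a set of mass $O(\eta)$ under both measures. □

**Proof of (4.5).** Use the notation of Lemma 4.2. Let $v_i=v(Z_i)$, let $\bar v$ be their average, and put
$$S=\sum_i(v_i-Ev_1)(v_i-Ev_1)^{\mathrm T}=\hat S+n(\bar v-Ev_1)(\bar v-Ev_1)^{\mathrm T}.$$
Here $\hat S$ is the conditional covariance of $\sum_iN_iv_i$, and $\bar S=ES$ has norm $O(L^2m)$.

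Given the data, take a standard normal vector $g$. We can write $S^{1/2}g=\hat g+n^{1/2}(\bar v-Ev_1)\zeta$, with independent $\hat g\sim N(0,\hat S)$ and $\zeta\sim N(0,1)$. Set $G_\mu(x)=m^{-1/2}u_x^{\mathrm T}\bar S^{1/2}g$ and $G_{\mu_n}(x)=m^{-1/2}u_x^{\mathrm T}\hat g$. By Lemma 4.1 and Gaussian tail bounds, on $\mathcal G$,
$$G_{\mu_n}(x)-G_\mu(x)=m^{-1/2}u_x^{\mathrm T}(S^{1/2}-\bar S^{1/2})g-n^{-1/2}\alpha(x)\zeta\lesssim m^{-1/2}L^3\lambda.$$
Lemma 4.2 attaches the copy to $G_\mu$ and the bootstrap sample to $G_{\mu_n}$. The bound (4.2) extends the result from $\mathcal G$ to $[0,b]^2$. □

**Proof of (4.6).** *Step 1: rank counts in rectangles.* Call a half-open subinterval of $J$ *inner*, and let its weight be its length. Call $(0,1/b]$ and $(b,\infty]$ *outer*, with weight one. Let $I,I'$ be intervals of these kinds, not both equal to $(b,\infty]$, with weights $w,w'$. We claim that
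$$|\nu_n(I\times I')-\Lambda(I\times I')|\lesssim(\eta ww')^{1/2}+\eta.\tag{4.17}$$

Apply $q_1$ and $q_2$ to the endpoints of $I$ and $I'$, leaving $0$ and $\infty$ fixed. This gives intervals $\tilde I,\tilde I'$ with $\nu_n(I\times I')=\mu_n(\tilde I\times\tilde I')$. The endpoints move by $O(\delta)$. For inner $I$, (4.1) also gives
$$\big||\tilde I|-w\big|\lesssim\delta w^{1/2}+\delta^2.$$

Let $g$ be the density of $\Lambda(du\times I')$. By (2.3), on a neighborhood of $J$ it is uniformly Lipschitz and at most $Cw'$. Translating an inner $I$ by $O(\delta)$ changes $\int_Ig$ by $O(\delta w)$, because $g$ is Lipschitz. The change is also $O(\delta w')$, because $g\le Cw'$. Hence it is $O(\delta(ww')^{1/2})$. Adjusting the length then costs $O(w'(\delta w^{1/2}+\delta^2))$. For outer $I$, the total change is $O(\delta w')$.

Repeat the argument in the second coordinate, noting that $\tilde I$ has weight $O(w+\delta^2)$. We obtain
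$$|\Lambda(\tilde I\times\tilde I')-\Lambda(I\times I')|\lesssim\delta(ww')^{1/2}+\delta^2.$$
By (2.1), $\mu$ and $\Lambda$ differ by $O(a_n)$ on these rectangles. In particular, $\mu(\tilde I\times\tilde I')\lesssim ww'+\eta$. Now (4.1) gives (4.17). The same bound with $\mu$ in place of $\nu_n$ is immediate from (2.1).

*Step 2: transfer to the unit square.* For $\sigma\in\{\Lambda,\mu,\nu_n\}$ define a measure $\sigma^\circ$ as follows. Independently in each coordinate, map $J$ affinely onto $(1/4,3/4]$, spread $(0,1/b]$ uniformly over $(0,1/4]$, and spread $(b,\infty]$ uniformly over $(3/4,1]$. On $(3/4,1]^2$ replace the result by Lebesgue measure.

By (2.3) and $0<l_j<1$, the density of $\Lambda^\circ$ is bounded above and away from zero. Cutting a rectangle into at most nine pieces, we see from (4.17) that $\mu^\circ$ and $\nu_n^\circ$ satisfy (4.14) with $\kappa=\Lambda^\circ$. Couple their white noises with $W_{\Lambda^\circ}$ by Lemma 4.3. The coupling in that lemma does not depend on the constant in (4.14).

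For $x\in(\{0\}\cup J)^2$, the set $D_x$ corresponds to a set $D_x^\circ$ whose indicator is a signed sum of three indicators of rectangles anchored at the origin. Moreover, $\sigma^\circ(D_x^\circ\cap D_y^\circ)=\sigma(D_x\cap D_y)$. With one further independent standard normal $\zeta$, put
$$G_\sigma(x)=W_{\sigma^\circ}(D_x^\circ)-\frac mn\sigma(x)\Big\{W_{\sigma^\circ}(N^\circ)+\Big(\frac nm-\sigma(N)\Big)^{1/2}\zeta\Big\}.$$
For $\sigma=\mu$ and $\sigma=\nu_n$, this process has the covariance in Lemma 4.2. For $\sigma=\Lambda$ it has the law of $G$, so we may identify it with $G$.

Since $|\sigma(x)-\Lambda(x)|\lesssim\eta^{1/2}$, the conditional standard deviation of $G_\sigma(x)-G(x)$ is $O(L^{5/2}\eta^{1/2})$. The maximum of $|G_\sigma-G|$ over the grid points concerned is therefore $O(L^{5/2}(\lambda\eta)^{1/2})=O(r_n)$.

*Step 3: the samples.* By Lemma 4.2, attach the copy to $G_\mu$ and the resampled ranks to $G_{\nu_n}$. This proves the required bounds on $\mathcal G\cap(\{0\}\cup J)^2$.

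The oscillations of $\alpha'$ and $\gamma$ over grid cells are controlled by (4.2). Those of $G$ are $O(\delta)$, by Dudley's entropy bound and Gaussian concentration, since $\operatorname{Var}\{G(x)-G(x')\}\le C|x-x'|$. Thus (4.6) holds on $K^2$. □

**Proof of (4.7).** We treat $j=1$. For $x\in B$, the ratio $\theta=x_2/x_1$ stays in a compact subset of $(0,\infty)$. For small $|t|$ let
$$E(t)=\{z:0<z_1\le1+t,\ 0<z_2\le\theta z_1+t\}.$$
Then $1-\tilde l_1(x)=\nu_n(E(0))$. The derivative $l_1$ is homogeneous of degree zero and $l_1(1,0)=1$. Hence
$$\Lambda(E(t))=\int_0^{1+t}\{1-l_1(1,(\theta+t/u)_+)\}\,du=1-l_1(x)+O\big(|t|\log(1/|t|)\big),\tag{4.18}$$
because the integrand differs from $1-l_1(x)$ by at most $C\min(1,|t|/u)$.

By (4.1), $|Z_i^{(j)}-R_i^{(j)}/m|\lesssim\delta$ whenever either term is bounded. So, for $t$ a sufficiently large multiple of $\eta^{1/2}$,
$$\mu_n(E(-t))\le\nu_n(E(0))\le\mu_n(E(t)).$$
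By (4.1) again, $\mu_n$ may be replaced by $\mu$ at a cost $O(\delta)$.

Between $E(t)$ and $E(2t)$ lies a disjoint union of $O(1/t)$ rectangles, and the same is true between $E(-2t)$ and $E(-t)$. On these unions, $\mu$ and $\Lambda$ differ by $O(a_n/t)=O(\eta^{1/2})$. Therefore
$$\Lambda(E(-2t))-O(\eta^{1/2})\le1-\tilde l_1(x)\le\Lambda(E(2t))+O(\eta^{1/2}).$$
Since $\eta\ge1/m$, (4.7) follows from (4.18). □
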